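# A Short Proof That Fully Justified Representation Is Hard with Small Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baharav, de Raaij, and Totschnig proved that, unless **P** = **NP**, no polynomial-time voting rule satisfies fully justified representation (FJR) in committee elections with additive utilities in $\{0,1,\dots,5\}$. Their proof passes through two graph problems and imports the hardness of finding a 3-regular subgraph. We prove the same theorem by one short reduction from 3SAT. Each variable and each connective of the formula becomes a voter, and every FJR committee reveals whether the formula is satisfiable. A variant of the reduction recovers their hardness result for cost utilities with costs in $\{1,\dots,5\}$.

**Keywords:** Committee Elections · Fully Justified Representation · NP-Hardness

## 1 Introduction

When a community elects a committee or divides a budget among projects, a group of like-minded voters can reasonably expect influence in proportion to its size. The *justified representation* axioms make this expectation precise. To use such an axiom in practice, one also has to be able to compute an outcome that meets it.

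Aziz et al. [1] began this line of work with *Extended Justified Representation (EJR)* for approval ballots. Peters et al. [7] carried EJR over to additive utilities and proposed the stronger *Fully Justified Representation (FJR)*. They proved that FJR outcomes always exist, and noted that with arbitrary costs and utilities, finding one is at least as hard as Knapsack. Baharav et al. [2] then showed that the difficulty does not come from large numbers: it persists with unit costs and utilities in $\{0,1,\dots,5\}$.

Several recent results surround this theorem. For committee elections with approval ballots, Becker et al. [3] compute in polynomial time a committee in the core, which in particular satisfies FJR. For additive utilities, Neoh and Teh [6] achieve FJR up to one project in polynomial time. Boehmer et al. [4] show that even EJR is **NP**-hard to achieve with unit costs. This also yields strong **NP**-hardness for FJR, but their result is stated for utilities given in unary rather than for a fixed range.

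The only proof we know for the range $\{0,1,\dots,5\}$ is the original one, which rests on three reductions:
$$\text{Exact Cover by 3-Sets}\to\text{3-Regular Subgraph}\to\text{Partial Triple Cover}\to\text{FJR}.$$
The first is taken from the literature, and Baharav et al. remark on how involved it is [2, App. B]. This raises the following question.

> **Question.** Can the hardness of FJR with utilities in $\{0,1,\dots,5\}$ be seen directly, without regular subgraphs?

### 1.1 Contributions

In Section 3, we answer the **Question** with a single reduction from 3SAT, whose **NP**-hardness is the only outside result we use. The construction fits in a three-row table. Its analysis rests on one observation: if there are as many seats as voters, and each voter must receive an alternative from her own private list, then each voter receives exactly one. That seat records a truth value, and the voter's claim to representation checks one gate of the formula. In Appendix A, we adapt the argument to cost utilities with costs at most 5.

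We take several ingredients from Baharav et al. [2]. They too allot one seat per voter, give each voter a *selfish* alternative worth 5, and defeat the all-selfish committee with a coalition whose members reach 6. The five-voter blocks and filler alternatives of Appendix A are also adapted from their paper. Encoding a formula by requiring each selected gate to be supported by selected inputs is a classical device; see Plaisted and Greenbaum [8] and the AND/OR graphs of Sahni [9]. What we add is the private-list argument, together with a link from the variables back to the output of the formula. These two ideas replace both graph problems.

## 2 Preliminaries

Our notation is that of [2,7].

### 2.1 Participatory Budgeting and Committee Elections

An instance has a set $N$ of $n$ *voters*, a set $C$ of *alternatives* with positive integer costs, and a *budget* $B$. Voter $i$ assigns a non-negative integer utility $u_i(c)$ to each alternative $c$. Costs and utilities extend to sets by summation. A *voting rule* maps each instance to an *outcome* $W\subseteq C$ with $\mathrm{cost}(W)\le B$.

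In a *committee election*, all costs are 1. We then write $k$ for $B$ and call $W$ a *committee*. Under *cost utilities*, each voter approves some alternatives; her utility is $\mathrm{cost}(c)$ for an approved alternative $c$ and 0 for any other.

### 2.2 Fully Justified Representation

A non-empty coalition $S\subseteq N$ *can demand* $T\subseteq C$ if $|S|/n\ge \mathrm{cost}(T)/B$. All our instances have $B=n$, so this condition reads $|S|\ge\mathrm{cost}(T)$.

**Definition 1 ([7]).** *An outcome $W$ satisfies FJR if*
$$\max_{i\in S}u_i(W)\ \ge\ \min_{i\in S}u_i(T)$$
*whenever $S$ can demand $T$. A voting rule satisfies FJR if all of its outcomes do.*

## 3 Hardness of FJR

We now prove the strong **NP**-hardness theorem of Baharav et al. [2, Thm. 4].

**Theorem 1.** *If some polynomial-time voting rule satisfies FJR on all committee elections with utilities in $\{0,1,\dots,5\}$, then $\mathbf{P}=\mathbf{NP}$.*

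We reduce from the following **NP**-complete problem [5].

> **3SAT:** Given a conjunction $\varphi$ of one or more clauses, each a disjunction of three distinct literals, is $\varphi$ satisfiable?

Bracket $\varphi$ so that every occurrence of $\vee$ or $\wedge$ has two arguments. We call these occurrences *gates*, their arguments *inputs*, and the outermost gate the *root* $r$. The *nodes* are the gates and the literals. For each variable $x$ there is one node $x$ and one node $\neg x$, however often they occur. The inputs of a gate are thus two distinct nodes, and a truth assignment makes every node true or false.

In the election below, each voter can secure utility 5 through her selfish alternative. Her seat can go to a node instead only if other selected nodes make up the loss. A gate needs its inputs for this, and a literal needs the root.

*Proof (Theorem 1).* Create one voter for each variable and one for each gate, and set $k=n$. The alternatives are the nodes, together with a selfish alternative $d_i$ for each voter $i$. Voter $i$ *owns* $d_i$ and has $u_i(d_i)=5$. The table lists the nodes she owns and her other positive utilities. All remaining utilities are 0.

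| Voter for | Nodes she owns | Other nodes she values |
|---|---|---|
| variable $x$ | $x$ and $\neg x$, worth 4 each | $r$, worth 2 |
| gate $g=a\vee b$ | $g$, worth 4 | $a$ and $b$, worth 2 each |
| gate $g=a\wedge b$ | $g$, worth 2 | $a$ and $b$, worth 2 each |

This election can be built in polynomial time. Let $W$ be any committee satisfying FJR. It suffices to show that **$\varphi$ is satisfiable if and only if $r\in W$.**

Each voter $i$ can demand $\{d_i\}$, so $u_i(W)\ge5$. The alternatives she does not own are worth at most 4 to her in total, so $W$ contains one that she owns. Every alternative has a single owner and $|W|\le n$. Hence $W$ contains *exactly one* alternative owned by each voter. If that alternative is a node, its owner needs the last column of the table to reach utility 5. Therefore:

- **(a)** $W$ never contains both $x$ and $\neg x$.
- **(b)** Every $\vee$-gate in $W$ has an input in $W$, and every $\wedge$-gate in $W$ has both inputs in $W$.
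- **(c)** If $W$ contains a literal, then $r\in W$.

Suppose first that $r\in W$. By (a), some assignment makes all literals in $W$ true. By (b) and induction from the literals upward, it makes all gates in $W$ true, including $r$. So $\varphi$ is satisfiable.

Suppose now that $r\notin W$. By (c), $W$ contains no literal. It contains no gate either, since by (b) we could descend from that gate to a literal in $W$. Thus $W=\{d_i:i\in N\}$, and every voter has utility exactly 5. Assume that $\varphi$ has a satisfying assignment. Let $T$ be the set of nodes it makes true, and let $S$ be the set of their owners. Then $r\in T$, and $|S|=|T|$ because no voter owns two true nodes. So $S$ can demand $T$. From $T$, a variable voter gets $4+2$, an $\vee$-voter in $S$ gets at least $4+2$, and an $\wedge$-voter in $S$ gets $2+2+2$. Hence
$$\min_{i\in S}u_i(T)\ \ge\ 6\ >\ 5\ =\ \max_{i\in S}u_i(W),$$
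contradicting FJR. So $\varphi$ is unsatisfiable. ∎

Replacing each voter by a block of five voters gives the companion result [2, Thm. 5]. The details are in Appendix A.

**Theorem 2.** *If some polynomial-time voting rule satisfies FJR on all instances with cost utilities and costs in $\{1,\dots,5\}$, then $\mathbf{P}=\mathbf{NP}$.*

## 4 Discussion

The proof separates two roles of FJR. The demands of single voters force the committee either to be entirely selfish or to spell out a satisfying assignment. The demand of one large coalition excludes the selfish committee whenever such an assignment exists. Very sparse preferences suffice for this: in the proof of Theorem 1, each voter has positive utility for only four alternatives.

Our instances use the values $0,2,4,5$, while those of [2] use $0,2,5$. In our argument, the bound 5 comes from the $\wedge$-voter. She must be strictly above her selfish utility with both inputs and strictly below it with only one, so each input is worth at least 2. Her selfish alternative must in turn be worth more than both inputs together. We do not know whether FJR committees can be found in polynomial time when utilities are bounded by 2, 3, or 4.

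## A Proof of Theorem 2

Under cost utilities, a node must be worth the same to all voters who value it. We arrange this with *relays*: gates that have one input and copy its truth value.

*Proof (Theorem 2).* Start from the bracketed formula of Section 3. Insert a relay directly above every $\vee$-gate. Then put one more relay on top of the whole formula, and let it be the new root $r$. Give cost 4 to the $\vee$-gates and to $r$, and cost 2 to all other nodes.

A variable owns its two literals, and we call $r$ its input. A gate owns itself. For a variable or gate $j$, let $w_j$ be the cost of each node it owns. The costs are then as follows.

| $j$ | $w_j$ | Costs of the inputs of $j$ |
|---|---|---|
| variable | 2 | 4 |
| $\vee$-gate | 4 | 2 and 2 |
| $\wedge$-gate | 2 | 2 and 2 |
| relay other than $r$ | 2 | 4 |
| root $r$ | 4 | 2 |

Let $C_j$ consist of the nodes owned by $j$, a selfish alternative $d_j$ of cost 5, and a *filler* $f_j$ of cost $5-w_j$. The set $C$ of alternatives is the disjoint union of the $C_j$. For each $j$, create a block of five voters:

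- $w_j$ *main voters* approve exactly $d_j$, the nodes owned by $j$, and the inputs of $j$.
- $5-w_j$ *filler voters* approve exactly $d_j$ and $f_j$.

Set $B=n$. The construction takes polynomial time. Let $W$ be an outcome satisfying FJR. We again show that $\varphi$ is satisfiable if and only if $r\in W$.

Consider any $j$ with $d_j\notin W$. Its filler voters can demand $\{f_j\}$, so $f_j\in W$. Its whole block can demand $\{d_j\}$, so some member has utility at least 5. Filler voters have utility at most 3, so the main voters, who are identical, have utility at least 5. The inputs of $j$ cost at most 4 in total, so $W$ contains a node owned by $j$. This node and $f_j$ together cost 5.

Thus $\mathrm{cost}(W\cap C_j)\ge5$ for every $j$, whether or not $d_j\in W$. The budget is 5 per block, so equality holds throughout. Hence $W\cap C_j$ is either $\{d_j\}$ or consists of $f_j$ and exactly one node. In the latter case, the main voters of $j$ get at least $5-w_j$ from the inputs of $j$. By the table, statements (a)–(c) of Section 3 hold, and every relay in $W$ has its input in $W$.

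If $r\in W$, use (a) to choose an assignment making all literals in $W$ true. By induction it makes every node in $W$ true, so it satisfies $\varphi$.

If $r\notin W$, then $W$ contains no literal by (c), and hence no gate. So $W\cap C_j=\{d_j\}$ for all $j$, and every voter has utility 5. Assume that $\varphi$ has a satisfying assignment. Let $T$ be the set of nodes it makes true, and let $S$ consist of the main voters of all $j$ that own a node in $T$. Each such $j$ contributes $w_j$ to both $|S|$ and $\mathrm{cost}(T)$, so $S$ can demand $T$. By the table, every voter in $S$ gets utility at least 6 from $T$. This contradicts FJR, so $\varphi$ is unsatisfiable. ∎
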